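# How Much Regret Can Hide in the Missing Mass? Sharp Certificates for Representative Action Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the identities of optimal actions reveal about a subset of actions in a family of bandits. Suppose the optimal action falls outside the subset with probability $\varepsilon$. We ask how large the regret of the subset can be when nothing is known about the number, scale or correlations of the omitted actions.

For log-concave families with nonnegative mean rewards we find the exact answer. If $\varepsilon<1/e$, the worst-case expected regret is $\varepsilon/(\log(1/\varepsilon)-1)$ times the value of the subset. At $1/e$ no such bound exists. A single omitted action with an exponential reward is extremal for every increasing convex function of the regret. For Gaussian families the worst case is asymptotically half as large. These results yield a stopping rule that never reads a reward, the exact number of solved instances needed to audit a subset, and a sharp moment inequality for asymmetric gauges.

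## 1 Introduction

A decision-maker who keeps a short list of options can often tell how frequently the best option is missing from it. It is much harder to tell what those misses cost. A pharmacy can count prescriptions for drugs it does not stock, but it does not see how much better those drugs would have been. This suggests a question: how much can be lost by a list that is rarely wrong?

### 1.1 The Certification Problem

We use the model of Zhou, Kozdoba and Mannor (2025). A bandit instance $\theta$ is drawn from a distribution $\mathcal P$, and each action $a$ in a finite set $\mathcal A_{\rm full}$ has expected reward $\mu_a(\theta)$. The law of the optimal action $a^*(\theta)$ is the *importance measure* $q$. For a nonempty subset $\mathcal A$, write

$$
\mathrm{Regret}(\theta):=\max_{a\in\mathcal A_{\rm full}}\mu_a(\theta)-\max_{a\in\mathcal A}\mu_a(\theta),\qquad V(\mathcal A):=\mathbb E\max_{a\in\mathcal A}\mu_a .
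$$

We call $V(\mathcal A)$ the *value* of $\mathcal A$, and

$$
\varepsilon=\varepsilon(\mathcal A):=q(\mathcal A_{\rm full}\setminus\mathcal A)
$$

its *missing mass*. Throughout, $\ell:=\log(1/\varepsilon)$. We seek the largest ratio $\mathbb E[\mathrm{Regret}]/V(\mathcal A)$ compatible with a given missing mass.

### 1.2 The Stopping Algorithm

The Epsilon Net Algorithm of Zhou et al. solves $K$ random instances and keeps their optimal actions. Our answer lets the algorithm choose $K$ itself. For an accuracy $\delta>0$, define $\varepsilon_\delta\in(0,1/e)$ by

$$
\frac{\varepsilon_\delta}{\log(1/\varepsilon_\delta)-1}=\delta .
$$

As $\delta\to0$, we have $\varepsilon_\delta\sim\delta\log(1/\delta)$.

> **Algorithm 1: Epsilon Net Algorithm with stopping**
>
> 1. **Input:** accuracy $\delta>0$ and error probability $\alpha\in(0,1)$. Set $\mathcal A_0=\emptyset$.
> 2. For $k=1,2,\dots$, sample $\theta_k\sim\mathcal P$ and set $\mathcal A_k=\mathcal A_{k-1}\cup\{a^*(\theta_k)\}$.
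> 3. Return $\mathcal A_k$ as soon as $(1-1/e)\,\varepsilon_\delta\,k\ge|\mathcal A_k|+\log(1/\alpha)$.

### 1.3 Motivations

The analysis of Zhou et al. rests on the principle that actions of small total importance contribute little regret. They quantify it with the Cauchy–Schwarz inequality, which costs a square root. It is natural to ask for the true relation between the two quantities.

The question also bears on the choice of $K$, which they leave open. In their experiments the actions are abstract labels and the kernel is hidden. The learner therefore cannot evaluate a bound that involves diameters or covering numbers. It can always estimate the missing mass.

### 1.4 Contributions

- **An exact inequality.** We determine the worst-case regret at a given missing mass over all log-concave families (Theorem 3), and the extremal regret distribution (Theorem 5).
- **The Gaussian constant.** For Gaussian families the worst-case ratio is $(1+o(1))\,\varepsilon/(2\ell)$ (Theorem 7).
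- **Algorithmic consequences.** Algorithm 1 is correct (Theorem 8), and counting misses is an optimal audit (Theorem 9). For $m$ clusters, the sampling term of Zhou et al. improves from order $\sqrt{m/K}$ to order $m/(K\log(K/m))$ (Corollary 10).
- **Generalization.** The exact inequality extends to heavy-tailed families, including Student processes (Theorem 11). It has no analogue under a sub-Gaussian assumption alone.

## 2 Related Work

**Representative Action Selection** was introduced by Zhou et al. (2025) and extended to MDPs by Zhou and Mannor (2025). Their guarantees depend on a partition of the action space. Mehta et al. (2020) and Drygala et al. (2024) optimize the expected maximum of a subset when the distribution is known. To our knowledge, the extremal relation between missing mass and regret has not been studied.

**Sparsification of Gaussian Processes** approximates a supremum using a dimension-free number of indices (De et al., 2024), and Nadimpalli (2026) found the optimal number. These approximations add constants to the retained variables, so they do not bound the regret of a subset.

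**Missing Mass Estimation** goes back to Good (1953), with concentration bounds by McAllester and Schapire (2000). Alabi et al. (2019) prune a search space using past solutions and control how often the answer is wrong. This literature bounds the frequency of misses, whereas we bound their cost.

**Deviation Inequalities** cover two special cases. With one omitted action, the regret is the positive part of a concave function. Its tail is then controlled by the inequalities of Prékopa (1971) and Ehrhard (1983); see also Paouris and Valettas (2018). In this case our threshold $1/e$ is that of Grünbaum (1960), which Caplin and Nalebuff (1991) brought to choice models. If instead the best retained reward is constant, the problem concerns dilations of a convex set. Such dilations were studied for Gaussian measures by Landau and Shepp (1970), and for symmetric sets under log-concave measures by Borell (1974), Lovász and Simonovits (1993) and Guédon (1999). In general the regret is a difference of two convex functions, and neither the event of a miss nor its complement is convex.

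**Transport Methods** supply our tools. Lemma 1 is the theorem on power diagrams with prescribed masses of Aurenhammer et al. (1998), known in economics as share inversion (Hotz and Miller, 1993). Cutting two sets in equal proportions by parallel hyperplanes is the idea of Hadwiger and Ohmann (1956), and our interpolation is a relative of that of McCann (1997). The Gaussian proof uses the drift of Föllmer (1985), in the manner of Lehec (2013), and the covariance formula of stochastic localization (Eldan, 2013).

## 3 Problem Setup and Two Lemmas

### 3.1 Log-Concave Families

A family is *log-concave* if the vector $(\mu_a)_{a\in\mathcal A_{\rm full}}$ has a log-concave law. Such a law has a density on the affine hull of its support (Borell, 1974). We may therefore write

$$
\mu_a(\theta)=c_a+\langle v_a,\theta\rangle ,
$$

where $\theta\in\mathbb R^n$ has mean zero and a log-concave density, and $c_a=\mathbb E\mu_a$. We merge actions with identical rewards, so $a^*(\theta)$ is almost surely unique.

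The family is *Gaussian* if we can take $\theta\sim\mathcal N(0,I)$. It has *nonnegative means* if all $c_a\ge0$. The main model of Zhou et al. is the Gaussian one with all $c_a=0$.

We use Prékopa's inequality: for convex sets $S,S'$ and $t\in(0,1)$,

$$
\mathcal P\big((1-t)S+tS'\big)\ge\mathcal P(S)^{1-t}\,\mathcal P(S')^{t}. \tag{1}
$$

### 3.2 Subsidies and Interpolation

The first lemma says that subsidies can give a set of actions any prescribed winning probabilities.

**Lemma 1.** *Let $(v_a)_{a\in\mathcal B}$ be finitely many distinct vectors, and let $\pi_a>0$ sum to one. There are numbers $s_a$ such that the cells*

$$
C_a':=\{y:\langle v_a,y\rangle+s_a>\langle v_b,y\rangle+s_b\ \text{ for all }b\in\mathcal B\setminus\{a\}\}
$$

*satisfy $\mathcal P(C'_a)=\pi_a$ and $\sum_a\mathbb E[\langle v_a,\theta\rangle\mathbf 1_{C'_a}]\ge0$.*

The second lemma is an integrated form of (1). Write $x_+=\max(x,0)$.

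**Lemma 2.** *Let $G:\mathbb R^n\to\mathbb R$ be concave and integrable. Let $C,C'$ be convex sets of positive probability, and let $Z=(1-t)C+tC'$ with $t\in(0,1)$. Then*

$$
\mathbb E[G_+\mathbf 1_Z]\ge\mathcal P(C)^{1-t}\mathcal P(C')^{t}\Big((1-t)\,\mathbb E[G\mid C]+t\,\mathbb E[G\mid C']\Big).
$$

Complete proofs of all results are in the appendix.

## 4 Regret Analysis

### 4.1 Bounds for a Fixed Subset

**Theorem 3.** *In a log-concave family, let $\mathcal A$ have missing mass $\varepsilon>0$, and put $\bar c:=\varepsilon^{-1}\sum_{a\notin\mathcal A}q(a)c_a$. Then*

$$
(\ell-1)\,\mathbb E[\mathrm{Regret}]\le\varepsilon\,\big(V(\mathcal A)-\bar c\big).
$$

*In particular, if the means are nonnegative and $\varepsilon<1/e$, then*

$$
\mathbb E[\mathrm{Regret}]\le\frac{\varepsilon}{\log(1/\varepsilon)-1}\;V(\mathcal A). \tag{2}
$$

*Proof sketch.* Each omitted action $a$ is optimal on a convex cell of mass $q(a)$. Remove $\mathcal A$, and subsidize the omitted actions so that $a$ wins on a cell of mass $q(a)/\varepsilon$. The walls between omitted actions keep their directions. The cells therefore stay disjoint as we interpolate from the old ones to the new ones. Lemma 2 bounds the regret collected on each interpolated cell from below, and the sum cannot exceed the total regret. $\square$

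For instance, a subset that misses 5% of the time has expected regret at most 2.51% of its value. At 1% the bound is 0.28%.

**Example 4 (Sharpness).** Let $\xi$ be a standard exponential variable and let $\varepsilon<1/e$. Let $\mathcal A$ consist of one action with constant reward $1$, and omit one action with reward $(\xi-1)/(\ell-1)$. The missing mass is $\Pr[\xi>\ell]=\varepsilon$ and the expected regret is $\varepsilon/(\ell-1)$, so (2) is an equality.

If the two rewards are instead $0$ and $\xi-1$, the missing mass is $1/e$, the value is zero, and the expected regret is positive. So the threshold is also exact.

Requiring all means to be zero does not improve (2). The constant action can be replaced by $N$ i.i.d. centered Gaussian actions, independent of $\xi$ and scaled to have expected maximum $1$. Their maximum tends to $1$ in $L^2$ as $N\to\infty$.

This example is extremal for much more than the mean.

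**Theorem 5.** *Consider a log-concave family with nonnegative means. For $\sigma>0$ put $D_\sigma:=(\sigma(\xi-1)-V(\mathcal A))_+$. If $\mathbb E[\mathrm{Regret}]\le\mathbb E D_\sigma$, then*

$$
\mathbb E\,\phi(\mathrm{Regret})\le\mathbb E\,\phi(D_\sigma)
$$

*for every nondecreasing convex $\phi$. If $0<\varepsilon<1/e$, this applies with $\sigma=V(\mathcal A)/(\ell-1)$, for which $D_\sigma=\sigma(\xi-\ell)_+$.*

*Proof sketch.* Apply Theorem 3 after raising all retained rewards by $s\ge0$. The result is a differential inequality for $s\mapsto\mathbb E(\mathrm{Regret}-s)_+$, which $D_\sigma$ satisfies with equality. $\square$

Retaining only the zero action gives a version of Borell's moment comparison for seminorms. It needs no symmetry and has the best constant.

**Corollary 6.** *Let $\theta$ be a centered log-concave vector, and let $h:\mathbb R^n\to[0,\infty)$ be convex and positively homogeneous. For every $p\ge1$,*

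$$
\mathbb E\,h(\theta)^p\le e^{p-1}\,\Gamma(p+1)\,\big(\mathbb E\,h(\theta)\big)^p .
$$

*Equality holds for $\theta=\xi-1$ and $h(x)=x_+$.*

### 4.2 Regret Bound for Gaussian Processes

**Theorem 7.** *In a Gaussian family with nonnegative means, if $0<\varepsilon<1/e$, then*

$$
\mathbb E[\mathrm{Regret}]\le\Big(1+\frac{2\sqrt\ell}{\ell-1}\Big)\frac{\varepsilon}{2\ell-1}\;V(\mathcal A).
$$

*As $\varepsilon\to0$, the supremum of $\mathbb E[\mathrm{Regret}]/V(\mathcal A)$ at missing mass $\varepsilon$ is $(1+o(1))\,\varepsilon/(2\ell)$. The same holds if all means are required to be zero.*

*Proof sketch.* Realize an instance conditioned on a miss as the endpoint $X$ of a Brownian motion $B$ with a drift added. The drift has energy close to $2\ell$. This makes the mean derivative of the regret in the direction $X-B_1$ close to $2\ell$ times the conditional mean regret. Convexity bounds the same derivative by about $V(\mathcal A)$, provided that the action optimal at $X$ has nonnegative expected reward at $B_1$. We prove the latter by writing that reward as an integral of covariances of a monotone map. $\square$

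**Remark (Comparison with standard tools).** For centered Gaussian families, Cauchy–Schwarz bounds the regret by a multiple of $\sqrt\varepsilon\,V(\mathcal A_{\rm full})$. Gaussian isoperimetry improves $\sqrt\varepsilon$ to $\varepsilon/\sqrt\ell$. For symmetric laws, the argument of Borell's lemma, applied to the seminorm $\max_a\mu_a-\min_a\mu_a$, gives the order $\varepsilon/\ell$ with a worse constant. Without symmetry the value does not control this seminorm. For $N$ independent rewards $1-\xi_a$, the value is below $1$ while the expected range grows like $\log N$.

### 4.3 Regret Bounds for the Algorithm

In this subsection all families are log-concave with nonnegative means.

**Theorem 8.** *With probability at least $1-\alpha$, the output $\mathcal A$ of Algorithm 1 satisfies $\mathbb E_\theta[\mathrm{Regret}]\le\delta V(\mathcal A)$. The algorithm solves at most $\lceil1.6\,(|\mathcal A|+\log(1/\alpha))/\varepsilon_\delta\rceil$ instances.*

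*Proof sketch.* While the missing mass exceeds $\varepsilon_\delta$, new actions are likely to arrive too quickly for the rule to stop. After that, (2) applies. $\square$

Now fix a nonempty proper subset $\mathcal A$. An *audit of length $k$* sees the optimal action, and the rewards of the actions in $\mathcal A$, on $k$ independent instances. It then accepts or rejects, possibly at random. Call it *valid* if, for every family,

- it accepts with probability one when $\mathbb E[\mathrm{Regret}]=0$;
- it accepts with probability at most $\alpha$ when $\mathbb E[\mathrm{Regret}]$ is positive and at least $\delta V(\mathcal A)$.

**Theorem 9.** *The shortest valid audit has length exactly*

$$
\left\lceil\frac{\log\alpha}{\log(1-\varepsilon_\delta)}\right\rceil .
$$

*It is attained by accepting when no miss occurs. If validity is required only for Gaussian families, the shortest length is $(1+o(1))\log(1/\alpha)/(2\delta\log(1/\delta))$ as $\delta\to0$ with $\alpha$ fixed.*

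Thus observing the rewards of $\mathcal A$ does not shorten the audit. For $\delta=0.01$ and $\alpha=0.05$, the length is 113, whatever the size of the action space.

If optimal actions seldom repeat, the inequality can be applied to clusters. Let $\mathcal R$ be a partition of $\mathcal A_{\rm full}$ into $m$ clusters, and let

$$
\omega:=\max_{(a_r\in r)_{r\in\mathcal R}}\ \mathbb E\max_{r\in\mathcal R}\max_{a\in r}\,(\mu_a-\mu_{a_r}).
$$

**Corollary 10.** *After $K\ge2m$ iterations of the Epsilon Net Algorithm, for an absolute constant $C$,*

$$
\mathbb E_{\theta,\mathcal A}[\mathrm{Regret}]\le\omega+C\,\frac{m}{K\log(K/m)}\,V(\mathcal A_{\rm full}).
$$

**Remark (The sampling term).** The first two terms in the main bound of Zhou et al. are an estimate of $\omega$. Their third term has worst-case order $\sqrt{m/K}\,(\mathbb E\max_a\mu_a^2)^{1/2}$. For a space of diameter $M$ covered by $m$ balls of radius $\eta\le M/2$, they require $K\gtrsim m(M/\eta)^2$. Corollary 10 gives the same conclusion for $K\gtrsim m(M/\eta)/\log(M/\eta)$.

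## 5 Generalization

For $\kappa\in(-1,1]\setminus\{0\}$, a law is *$\kappa$-concave* if it satisfies (1), for sets of positive probability, with the right side replaced by $((1-t)\mathcal P(S)^\kappa+t\mathcal P(S')^\kappa)^{1/\kappa}$. Such laws have finite means and a density on the affine hull of their support (Borell, 1974). The uniform law on a convex body in $\mathbb R^n$ has $\kappa=1/n$. A multivariate Student law with $\nu>1$ degrees of freedom has $\kappa=-1/\nu$ in every dimension.

**Theorem 11.** *For $\kappa$-concave families, the first inequality of Theorem 3 holds with $\ell$ replaced by $\ell_\kappa:=(\varepsilon^{-\kappa}-1)/\kappa$. If the means are nonnegative and $\varepsilon<(1+\kappa)^{-1/\kappa}$, the worst-case value of $\mathbb E[\mathrm{Regret}]/V(\mathcal A)$ is exactly $\varepsilon/(\ell_\kappa-1)$.*

**Sub-Gaussian families.** Light tails alone give no certificate. Retain an action with reward $0$, and omit one with reward $\mathrm{Bernoulli}(\varepsilon)-\varepsilon$. Placed at distance one, these actions satisfy the increment condition of Zhou et al. The missing mass is $\varepsilon$, yet the subset loses the entire value of the action space.

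## 6 Conclusions and Future Work

The frequency with which a subset misses the optimal action bounds its regret, without any knowledge of the geometry of the action space. We found the bound exactly for log-concave and $\kappa$-concave families.

For Gaussian families we found it only asymptotically. We conjecture that for every $\varepsilon<1/2$ the worst-case ratio is $\mathbb E(g-z)_+/z$, where $g\sim\mathcal N(0,1)$ and $\Pr[g>z]=\varepsilon$.

---

## Appendix

**Summary.** Appendix A proves the two lemmas. Appendices B and C prove the exact inequalities. Appendix D treats Gaussian families, and Appendix E proves the algorithmic results.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Define

$$
\Lambda(s):=\mathbb E\max_a\big(\langle v_a,\theta\rangle+s_a\big)-\sum_a\pi_as_a .
$$

Since $\mathbb E\theta=0$,

$$
\Lambda(s)\ge\max_as_a-\sum_a\pi_as_a\ge\big(\min_a\pi_a\big)\big(\max_as_a-\min_as_a\big)\ge0 .
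$$

The function $\Lambda$ is continuous and is unchanged by adding one constant to all $s_a$. It therefore attains its minimum.

The $v_a$ are distinct and $\theta$ has a density, so ties have probability zero. By dominated convergence, $\partial_a\Lambda=\mathcal P(C'_a)-\pi_a$. At a minimizer we get $\mathcal P(C'_a)=\pi_a$, and then

$$
\sum_a\mathbb E[\langle v_a,\theta\rangle\mathbf 1_{C'_a}]=\Lambda(s)\ge0 .\qquad\square
$$

**Proof of Lemma 2.** For $p\in(0,1)$, let $u(p)$ be the largest number with $\Pr[G\ge u(p)\mid C]\ge p$. Define $u'(p)$ in the same way for $C'$. These are quantile functions, so $\int_0^1u=\mathbb E[G\mid C]$ and $\int_0^1u'=\mathbb E[G\mid C']$. Put

$$
k:=(1-t)u+tu',\qquad \rho:=\mathcal P(C)^{1-t}\mathcal P(C')^t .
$$

The sets $S=C\cap\{G\ge u(p)\}$ and $S'=C'\cap\{G\ge u'(p)\}$ are convex. By concavity of $G$, the set $(1-t)S+tS'$ lies in $Z\cap\{G\ge k(p)\}$. Hence (1) gives

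$$
\mathcal P\big(Z\cap\{G\ge k(p)\}\big)\ge\rho\,p .
$$

For every $r$, it follows that $\mathcal P(Z\cap\{G>r\})$ is at least $\rho$ times the length of the interval $\{p:k(p)>r\}$. Integrating over $r>0$,

$$
\mathbb E[G_+\mathbf 1_Z]\ge\rho\int_0^1k_+\ge\rho\int_0^1k .\qquad\square
$$

## B Proofs of Theorems 3 and 11

We prove a slightly more general statement.

**Statement.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and integrable, and let $\mathcal B_0$ be a nonempty set of actions. Put $D:=(\max_{a\in\mathcal B_0}\mu_a-f)_+$, and suppose $\varepsilon:=\Pr[D>0]>0$. Let*

$$
C_a:=\{\mu_a>f,\ \ \mu_a>\mu_b\text{ for all }b\in\mathcal B_0\setminus\{a\}\},\qquad q_a:=\mathcal P(C_a),
$$

*and $\bar c:=\varepsilon^{-1}\sum_aq_ac_a$. Then*

$$
\big(\log(1/\varepsilon)-1\big)\,\mathbb E D\le\varepsilon\,(\mathbb Ef-\bar c). \tag{3}
$$

Theorem 3 is the case $f=\max_{a\in\mathcal A}\mu_a$ and $\mathcal B_0=\mathcal A_{\rm full}\setminus\mathcal A$.

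**Step 1: The original cells.** Let $\mathcal B:=\{a\in\mathcal B_0:q_a>0\}$. All sums below run over $\mathcal B$. The slopes $v_a$, $a\in\mathcal B$, are distinct, because of two actions with equal slopes one is always worse.

Each $G_a:=\mu_a-f$ is concave, each $C_a$ is convex, and $(G_a)_+\le D$ everywhere. Up to a null set, the cells $C_a$ partition $\{D>0\}$, and $D=G_a$ on $C_a$. Thus $\sum_aq_a=\varepsilon$ and

$$
\sum_aq_a\,\mathbb E[G_a\mid C_a]=\mathbb ED. \tag{4}
$$

**Step 2: The subsidized cells.** Apply Lemma 1 with $\pi_a=q_a/\varepsilon$. The cells $C'_a$ are convex and partition $\mathbb R^n$ up to a null set. Therefore

$$
\sum_aq_a\,\mathbb E[G_a\mid C'_a]
=\varepsilon\Big(\bar c+\sum_a\mathbb E[\langle v_a,\theta\rangle\mathbf 1_{C'_a}]-\mathbb Ef\Big)
\ge\varepsilon(\bar c-\mathbb Ef). \tag{5}
$$

**Step 3: Disjointness.** For $t\in(0,1)$ let $Z_a:=(1-t)C_a+tC'_a$. Fix $a\ne b$ in $\mathcal B$. The linear function $\langle v_a-v_b,\cdot\rangle$ exceeds $c_b-c_a$ on $C_a$ and exceeds $s_b-s_a$ on $C'_a$. Hence on $Z_a$ it exceeds

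$$
(1-t)(c_b-c_a)+t(s_b-s_a).
$$

By the same argument it is below this number on $Z_b$. So $Z_a\cap Z_b=\emptyset$.

**Step 4: Wrap up.** We have $\mathcal P(C_a)^{1-t}\mathcal P(C'_a)^t=q_a\varepsilon^{-t}$. Step 3, Lemma 2, (4) and (5) give

$$
\mathbb ED\ \ge\ \sum_a\mathbb E[(G_a)_+\mathbf 1_{Z_a}]\ \ge\ \varepsilon^{-t}\Big((1-t)\,\mathbb ED+t\,\varepsilon(\bar c-\mathbb Ef)\Big).
$$

The right side equals $\mathbb ED$ at $t=0$, so its derivative there is at most zero. This is (3). $\square$

**Proof of Theorem 11.** The proof of Lemma 2 uses only that the geometric mean in (1) is increasing in both arguments and homogeneous of degree one. The power mean has the same properties. In Step 4, the factor $\varepsilon^{-t}$ becomes $(1-t+t\varepsilon^{-\kappa})^{1/\kappa}$, whose derivative at $t=0$ is $\ell_\kappa$. This proves the inequality. The condition $\ell_\kappa>1$ is equivalent to $\varepsilon<(1+\kappa)^{-1/\kappa}$.

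For sharpness, let $\zeta\ge0$ have density $(1-\kappa x)^{1/\kappa-1}$ on $\{x\ge0:\kappa x<1\}$. This generalized Pareto law is $\kappa$-concave. It has tail $(1-\kappa x)^{1/\kappa}$ and mean $1/(1+\kappa)$. Put $x=(1-\varepsilon^\kappa)/\kappa$. Retain the constant reward $x-\mathbb E\zeta$ and omit the reward $\zeta-\mathbb E\zeta$. The missing mass is $\varepsilon$, and

$$
\mathbb E[\mathrm{Regret}]=\frac{\varepsilon^{1+\kappa}}{1+\kappa},\qquad V(\mathcal A)=\frac{\varepsilon^\kappa(\ell_\kappa-1)}{1+\kappa}.\qquad\square
$$

## C Proofs of Theorem 5 and Corollary 6

**Proof of Theorem 5.** Write $V=V(\mathcal A)\ge0$. For $s\ge0$ let

$$
H(s):=\mathbb E(\mathrm{Regret}-s)_+,\qquad p(s):=\Pr[\mathrm{Regret}>s].
$$

Apply (3) with $f=s+\max_{a\in\mathcal A}\mu_a$. Whenever $p(s)>0$, it gives

$$
\big(\log(1/p(s))-1\big)H(s)\le p(s)(V+s). \tag{6}
$$

The corresponding functions for $D_\sigma$ are $p_0(s)=e^{-1-(V+s)/\sigma}$ and $H_0=\sigma p_0$.

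Suppose $H(s)>H_0(s)$ and $p(s)<p_0(s)$ for some $s$. Then $p(s)>0$, and

$$
\big(\log(1/p(s))-1\big)H(s)>\frac{V+s}{\sigma}H_0(s)=p_0(s)(V+s)\ge p(s)(V+s),
$$

which contradicts (6).

The function $H-H_0$ is absolutely continuous with derivative $p_0-p$. We have shown that this derivative is nonpositive wherever $H-H_0>0$. Since $H(0)\le H_0(0)$, it follows that $H\le H_0$ on $[0,\infty)$.

Every nondecreasing convex function on $[0,\infty)$ is a constant plus a nonnegative mixture of the functions $(x-s)_+$, $s\ge0$. This proves the first claim. The second follows from (2), because $\mathbb ED_\sigma=\sigma\varepsilon$ for the stated $\sigma$. $\square$

**Proof of Corollary 6.** First let $h$ be the maximum of $0$ and finitely many linear functions, with $\mathbb Eh>0$. Then $h$ is the regret of the subset consisting of the zero action, whose value is $0$. Take $\sigma=e\,\mathbb Eh$, so that $\mathbb ED_\sigma=\mathbb Eh$. Theorem 5 gives

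$$
\mathbb Eh^p\le\sigma^p\,\mathbb E(\xi-1)_+^p=\sigma^p\,\Gamma(p+1)/e .
$$

A general $h$ is an increasing limit of such maxima, and monotone convergence applies. The displayed formula also verifies the equality case. $\square$

## D Proof of Theorem 7

Put $h=\max_{a\in\mathcal A_{\rm full}}\mu_a$, $f=\max_{a\in\mathcal A}\mu_a$, $D=h-f$ and $R=\{D>0\}$. These three functions are Lipschitz, $R$ has Gaussian measure $\varepsilon$, and $\nabla D=0$ almost everywhere off $R$. Write $V=V(\mathcal A)$ and $P_sg(x)=\mathbb E\,g(x+\sqrt s\,\theta)$.

**Step 1: The drift.** Let $W$ be a standard Brownian motion in $\mathbb R^n$. Let $X=W_1$, and let $Q$ be the probability conditioned on $X\in R$. For $t<1$ define

$$
F(t,x):=P_{1-t}\mathbf 1_R(x)>0,\qquad u_t:=\nabla\log F(t,W_t).
$$

The density process of $Q$ is $F(t,W_t)/\varepsilon$. By Girsanov's theorem, $B_t:=W_t-\int_0^tu_s\,ds$ is a $Q$-Brownian motion on $[0,1)$. Itô's formula gives

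$$
\log\frac{F(t,W_t)}{\varepsilon}=\int_0^t\langle u_s,dB_s\rangle+\frac12\int_0^t\|u_s\|^2ds .
$$

The left side is at most $\ell$, so localization yields $\mathbb E_Q\int_0^1\|u_s\|^2ds\le2\ell$. Both integrals therefore extend to $t=1$. Also $F(t,W_t)\to1$ almost surely under $Q$. With $J:=\int_0^1\langle u_s,dB_s\rangle$, we obtain

$$
\int_0^1\|u_s\|^2ds=2\ell-2J,\qquad\mathbb E_QJ^2=2\ell,\qquad X-B_1=\int_0^1u_s\,ds. \tag{7}
$$

Under $Q$, the vector $B_1$ is standard Gaussian.

**Step 2: Positivity.** Under $Q$, given the path up to time $t$ with $W_t=x$, the endpoint $X$ has law

$$
\nu_{t,x}(dy)\propto\mathbf 1_R(y)\,e^{-\|y-x\|^2/(2(1-t))}\,dy .
$$

For measurable $g$ of at most linear growth, let $M^g(t,x):=\int g\,d\nu_{t,x}$. This function is smooth for $t<1$, and $M^g(t,W_t)$ is a square-integrable $Q$-martingale converging to $g(X)$. Itô's formula and differentiation under the integral give

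$$
g(X)=\mathbb E_Q\,g(X)+\int_0^1\langle\nabla M^g(t,W_t),dB_t\rangle,\qquad
\nabla M^g(t,x)=\frac{\mathrm{Cov}_{Y\sim\nu_{t,x}}(g(Y),Y)}{1-t}. \tag{8}
$$

Apply (8) to each $g=\partial_ih$, use the Itô isometry, and sum over $i$. With $Y,Y'$ conditionally independent samples from $\nu_{t,W_t}$,

$$
\mathbb E_Q\langle\nabla h(X),B_1\rangle=\int_0^1\frac{\mathbb E_Q\langle\nabla h(Y)-\nabla h(Y'),\,Y-Y'\rangle}{2(1-t)}\,dt\ \ge\ 0. \tag{9}
$$

The inequality holds because the gradient of a convex function is monotone.

**Step 3: An identity.** Since $D$ and $\nabla D$ vanish almost everywhere off $R$,

$$
F\,M^{\nabla D}=P_{1-t}\nabla D=\nabla P_{1-t}D=\nabla(F\,M^D).
$$

Along the path, this reads $M^{\nabla D}=\nabla M^D+M^Du_t$. Conditioning at time $t$, and then using (8) and (7),

$$
\begin{aligned}
\mathbb E_Q\langle\nabla D(X),X-B_1\rangle
&=\mathbb E_Q\int_0^1\big(\langle\nabla M^D,u_t\rangle+M^D\|u_t\|^2\big)\,dt\\
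&=\mathbb E_Q[D(X)J]+\mathbb E_Q\Big[D(X)\int_0^1\|u_t\|^2dt\Big]\\
&=2\ell\,\mathbb E_QD(X)-\mathbb E_Q[D(X)J].
\end{aligned} \tag{10}
$$

All terms are finite, because $D(X)$ and $J$ lie in $L^2(Q)$.

**Step 4: Convexity.** Almost surely,

$$
\langle\nabla h(X),X\rangle=h(X)-c_{a^*(X)}\le h(X),\qquad
\langle\nabla f(X),B_1-X\rangle\le f(B_1)-f(X).
$$

Add these inequalities, and use (9) and $\mathbb E_Qf(B_1)=V$. We get

$$
\mathbb E_Q\langle\nabla D(X),X-B_1\rangle\le\mathbb E_QD(X)+V. \tag{11}
$$

**Step 5: Wrap up.** Theorem 5 gives $\mathbb E_QD(X)^2=\varepsilon^{-1}\mathbb ED^2\le2V^2/(\ell-1)^2$. By (10), (11) and Cauchy–Schwarz,

$$
(2\ell-1)\,\mathbb E_QD(X)\le V+\mathbb E_Q[D(X)J]\le V+\frac{\sqrt2\,V}{\ell-1}\sqrt{2\ell}.
$$

Since $\mathbb E[\mathrm{Regret}]=\varepsilon\,\mathbb E_QD(X)$, this is the upper bound.

**Step 6: Lower bound.** Let $g\sim\mathcal N(0,1)$ and $\Pr[g>z]=\varepsilon$. Retain the constant reward $1$ and omit the reward $g/z$. The missing mass is $\varepsilon$. The standard Gaussian tail estimates give

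$$
\mathbb E[\mathrm{Regret}]=\frac{\mathbb E(g-z)_+}{z}\sim\frac{\varepsilon}{z^2}\sim\frac{\varepsilon}{2\ell}.
$$

For a centered family, replace the constant action by $N$ Gaussian actions as in Example 4. Replace $z$ by the value $z_N$ that keeps the missing mass equal to $\varepsilon$. Then $z_N\to z$, and the expected regret converges to the same quantity. $\square$

## E Proofs of Theorems 8 and 9 and Corollary 10

**Proof of Theorem 8.** Put $b=1-1/e$ and $\varepsilon(\emptyset)=1$. Given the past, draw $k+1$ adds a new action with probability $\varepsilon(\mathcal A_k)$. The conditional mean of $e^{-(|\mathcal A_{k+1}|-|\mathcal A_k|)}$ is therefore $1-b\,\varepsilon(\mathcal A_k)\le e^{-b\varepsilon(\mathcal A_k)}$. Hence

$$
S_k:=\exp\Big(b\sum_{j<k}\varepsilon(\mathcal A_j)-|\mathcal A_k|\Big)
$$

is a nonnegative supermartingale with $S_0=1$. By Ville's maximal inequality, it ever reaches $1/\alpha$ with probability at most $\alpha$.

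Suppose the algorithm stops at time $k$ with $\varepsilon(\mathcal A_k)>\varepsilon_\delta$. The missing mass is nonincreasing, so $S_k\ge\exp(b\varepsilon_\delta k-|\mathcal A_k|)\ge1/\alpha$. Thus the output has missing mass at most $\varepsilon_\delta$ with probability at least $1-\alpha$. The coefficient in (2) is increasing in $\varepsilon$, which gives the regret bound.

The rule did not stop at time $k-1$, so $k-1<(|\mathcal A_k|+\log(1/\alpha))/(b\varepsilon_\delta)$. Finally, $1/b<1.6$. $\square$

**Proof of Theorem 9.** If the expected regret is zero, no miss occurs almost surely. If it is positive and at least $\delta V(\mathcal A)$, then (2) forces $\varepsilon\ge\varepsilon_\delta$. So the audit that accepts when no miss occurs is valid whenever $(1-\varepsilon_\delta)^k\le\alpha$.

Conversely, fix $a\in\mathcal A$ and $a'\notin\mathcal A$. Give $a$ the constant reward $1$, and give all actions other than $a,a'$ distinct constant rewards in $(0,1)$. Consider two families:

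- In the first, $a'$ has reward $0$. The regret is zero and the observations are deterministic, so a valid audit must accept them.
- In the second, $a'$ has reward $(\xi-1)/(\log(1/\varepsilon_\delta)-1)$. The expected regret is $\delta V(\mathcal A)$, and the same observations occur with probability $(1-\varepsilon_\delta)^k$.

Validity therefore requires $(1-\varepsilon_\delta)^k\le\alpha$.

For Gaussian families, Theorem 7 shows that positive expected regret of at least $\delta V(\mathcal A)$ forces $\varepsilon\ge(2-o(1))\,\delta\log(1/\delta)$. For the converse, give $a'$ the reward $g/z$, where $\mathbb E(g-z)_+/z=\delta$. The missing mass is then $(2+o(1))\,\delta\log(1/\delta)$, and the same two arguments apply. $\square$

**Proof of Corollary 10.** Let $\mathcal A^+$ be the union of the clusters that meet the output $\mathcal A$, and let $U:=\varepsilon(\mathcal A^+)$. Choosing $a_r\in r\cap\mathcal A$ whenever possible shows that $V(\mathcal A^+)-V(\mathcal A)\le\omega$.

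Define $\psi(y)=y/(\log(1/y)-1+y)$ for $0<y<1/e$, with $\psi(0)=0$ and $\psi(y)=1$ for $y\ge1/e$. Rearranging (2), and using $V(\mathcal A^+)\ge0$ when $U\ge1/e$, gives

$$
V(\mathcal A_{\rm full})-V(\mathcal A^+)\le\psi(U)\,V(\mathcal A_{\rm full}).
$$

Put $x=m/K$. A cluster $r$ is missed with probability at most $e^{-Kq(r)}$, and two distinct clusters are both missed with probability at most $e^{-K(q(r)+q(r'))}$. Therefore

$$
\mathbb EU\le\sum_rq(r)e^{-Kq(r)}\le\frac xe,\qquad
\mathbb EU^2\le\frac{x^2}{e^2}+\sum_rq(r)^2e^{-Kq(r)}\le\frac{5x^2}{e^2}\le x^2 .
$$

Suppose $x\le e^{-4}$. For $y\le\sqrt x$ we have $\psi(y)\le4y/\log(1/x)$. For $y>\sqrt x$ we have $\psi(y)\le ey\le ey^2/\sqrt x$. Hence

$$
\mathbb E\,\psi(U)\le\frac{4x}{\log(1/x)}+e\,x^{3/2}\le\frac{Cx}{\log(1/x)} .
$$

For $e^{-4}<x\le1/2$, use $\psi\le1$ and enlarge $C$. $\square$
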